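\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Moving anchors with a variance bound only at the solution]{Stochastic Moving Anchor Algorithms with a Variance Bound Only at the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic anchoring methods are known to reach the accelerated rate $O(1/K^2)$ on the squared gradient norm when the noise decays quickly along their trajectory. We ask what is possible when the noise is controlled only at a solution. Suppose that each sampled operator is monotone and $R$-Lipschitz on $\RR^d$ and may be evaluated at several points, that the mean operator has a zero within distance $D$ of the start, and that the variance at this zero is at most $\sigma^2\le R^2D^2$. For $d\ge 7+\log K$, we prove that no algorithm with $K$ evaluations can guarantee, with probability $2/3$, a squared residual below a constant multiple of
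\[
\tfrac1K\min\big\{R^2D^2,\ dR^2D^2/K+\sigma RD+d\sigma^2\big\}.
\]
Moving anchor algorithms attain this bound up to logarithms when $\sigma\le RD/K$, and also when $K$ exceeds a polynomial in $dRD/\sigma$. In the remaining range they attain it up to logarithms and a factor $d$. Thus interpolation ($\sigma=0$) gives acceleration, but only once $K$ exceeds the dimension. For $\sigma>0$, the effective variance can be far larger than $\sigma^2$. All bounds count operator evaluations only.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in learning and game theory ask for a saddle point of an expectation,
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\max_{y\in\RR^m} f(x,y),\qquad f=\E f_\xi ,
\end{equation}
where only the sampled functions $f_\xi$ can be differentiated. A common measure of progress is $\|G(z)\|^2$, where $z=(x,y)$ and $G=(\nabla_xf,-\nabla_yf)$. For smooth convex-concave problems with exact gradients, anchoring \cite{halpern} combined with the extragradient method \cite{korpelevich} reduces this quantity at the optimal rate $O(1/K^2)$ \cite{yoonryu,leekim}. The rate is retained if the anchor is allowed to move \cite{acs23}.

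Alcala, Chow and Sunkula \cite{acs25} studied the moving anchor with a stochastic oracle. Their $O(1/K^2)$ analysis uses a growth condition, $\E\|G_\xi(z)\|^2\le C_G\|G(z)\|^2$, together with the requirement that the variance at the $k$th iterate be $O(1/k^4)$. The second requirement concerns the trajectory and is hard to verify in advance. The first forces every sample to vanish at a solution, a property known as \emph{interpolation}. This suggests a question about the problem itself: is small noise \emph{at the solution} enough for acceleration?

We study this question for samples $G_\xi$ that are monotone and $R$-Lipschitz, as they are when each $f_\xi$ is smooth and convex-concave. A sample may be evaluated more than once. Let $d=n+m$, let $D$ bound the distance from the start to a zero $z^*$ of $G$, and let $\E\|G_\xi(z^*)\|^2\le\sigma^2\le R^2D^2$. Write $\cE$ for the best squared residual that can be guaranteed, with probability $2/3$, from $K$ evaluations. Our results compare $\cE$ with
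\begin{equation}\label{eq:Phi}
\Phi:=\frac1K\min\Big\{R^2D^2,\ \frac{dR^2D^2}{K}+\sigma RD+d\sigma^2\Big\}.
\end{equation}
Throughout, $L:=\log(eK)$, and $c,C$ are positive absolute constants whose values may change. The contributions are the following.
\begin{enumerate}
\item \emph{A lower bound for all randomized algorithms} (Theorem \ref{thm:lower}). If $d\ge7+\log K$, then $\cE\ge c\Phi$. Without the term $\sigma RD$, the bound holds for every $d\ge2$. The hard instances have the form \eqref{eq:problem} with convex-concave samples.
\item \emph{Acceleration from interpolation} (Theorem \ref{thm:steiner}). If $\sigma=0$, then $\cE\le C\min\{d,L\}\,\Phi$. For $d\ge2$, the optimal rate under interpolation is therefore $\min\{d,K\}R^2D^2/K^2$, up to one logarithm. No growth or decay condition is needed.
\item \emph{The noise that acceleration tolerates} (Theorem \ref{thm:gibbs}). For all $K$,
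\[
\cE\le CL^6\,d\Big(\frac{R^2D^2}{K^2}+\frac{\sigma RD}{K}\Big).
\]
If $d$ is polylogarithmic in $K$ and at least $7+\log K$, it follows that, up to logarithms, the accelerated rate is attainable if and only if $\sigma\lesssim RD/K$.
\item \emph{The effective variance} (Theorem \ref{thm:metric}). If $\sigma>0$ and $K\ge(2dRD/\sigma)^C$, then $\cE\le CL^5\Phi$. When also $d\ge7+\log K$, the optimal coefficient of $1/K$ is thus $\min\{R^2D^2,\sigma RD+d\sigma^2\}$, up to logarithms.
\end{enumerate}
Between the ranges $\sigma\le RD/K$ and $K\ge(2dRD/\sigma)^C$, our upper and lower bounds can differ by a factor of at most $CdL^6$. The algorithms are designed to establish oracle complexity, and we do not bound their arithmetic cost.

\section{Literature Review}

\subsection{Stochastic Saddlepoint Algorithms}

When the variance is at most $\bar\sigma^2$ \emph{everywhere}, the optimal squared residual is $R^2D^2/K^2+\bar\sigma^2/K$ up to logarithms. This is due to Chen and Luo \cite{chenluo}, whose recursive anchoring builds on work in convex minimization \cite{allenzhu,foster}. Other algorithms and extensions to constraints appear in \cite{alacaoglu,jilanzhu,leekim26,yoonloizou}, and unbounded variance is considered in \cite{sohrabi}. In our setting the variance at distance $D$ from $z^*$ can be of order $R^2D^2$. Bounds based on it give $R^2D^2/K$ at best, even if $\sigma=0$.

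For a sum of $N$ operators, variance reduction reaches residual $\varepsilon$ with $O(N+\sqrt NRD/\varepsilon)$ evaluations \cite{cad,zhou}. Our bounds do not depend on the number of samples in the population, which may be infinite. Rates and lower bounds for gap functions under the strong growth condition are given in \cite{novoselov}.

Variance at the solution governs the same-sample extragradient method on \emph{strongly} monotone problems \cite{mishchenko,gorbunov}; see \cite{li} for bilinear games. In smooth convex minimization with convex samples, noise at the optimum gives dimension-free rates for function values \cite{srebro,woodworth}. We are not aware of an earlier bound of order $o(1/K)$ on the squared residual that uses only monotonicity, Lipschitz continuity and interpolation, nor of a lower bound of the form \eqref{eq:Phi}.

\subsection{Cuts and Centers}

An extragradient step produces a hyperplane separating the current point from the solutions, a fact used in projection methods such as \cite{solodov}. Bubeck, Klartag, Lee, Li and Sellke \cite{bklls} bounded the movement of the Steiner point along nested convex sets, and they also used Gaussian-weighted centroids. Loginov et al.\ \cite{loginov} combined Steiner points with extragradient cuts for deterministic variational inequalities. Section \ref{sec:steiner} is a short adaptation of these ideas to random samples.

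When $\sigma>0$, a sampled cut can remove the solution. Section \ref{sec:gibbs} therefore uses exponential weights in the manner of \cite{hak}. Section \ref{sec:metric} uses the transportation formula of \cite{bss} and a determinant argument like the one for barycentric spanners \cite{awerbuch}. Lemma \ref{lem:lower2} adapts the hidden bump used in lower bounds for global optimization \cite{ny}.

\section{Preliminaries}

\subsection{Notation}

An operator $F$ on $\RR^d$ is \emph{monotone} if $\ip{F(z)-F(w)}{z-w}\ge0$ for all $z,w$. The following assumptions are in force throughout.

\begin{condition}\label{cond}
The map $(\xi,z)\mapsto G_\xi(z)\in\RR^d$ is measurable, $G=\E G_\xi$, and:
\begin{enumerate}
\item every $G_\xi$ is monotone and $R$-Lipschitz;
\item $G(z^*)=0$ for some $z^*$ with $\|z^0-z^*\|\le D$;
\item $\E\|G_\xi(z^*)\|^2\le\sigma^2$, where $0\le\sigma\le RD$.
\end{enumerate}
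\end{condition}

\begin{definition}
Let $\xi_1,\xi_2,\dots$ be independent samples. In one \emph{call}, an algorithm chooses $i$ and $z$ and receives $G_{\xi_i}(z)$. It may be adaptive and randomized, and it knows $z^0,d,R,D,\sigma,K$. The number $\cE$ is the infimum of all $\varepsilon^2$ for which some algorithm, on every instance of Condition \ref{cond}, makes at most $K$ calls and returns $\hat z$ with $\PP(\|G(\hat z)\|\le\varepsilon)\ge2/3$.
\end{definition}

Replacing $G_\xi$ by $G_\xi(z^0+D\,\cdot\,)/(RD)$, we assume from now on that
\[
z^0=0,\qquad R=D=1,\qquad 0\le\sigma\le1 .
\]
Let $\mathbb B$ be the closed unit ball, $\|z\|_H^2=\ip z{Hz}$, and $\|X\|_{L^2}^2=\E\|X\|^2$. Then $\|G_\xi(z)\|_{L^2}\le\sigma+\|z-z^*\|$. For $t>0$ and $a\in\RR^d$, the equation $p+tG(p)=a$ has a unique solution, and monotonicity gives
\begin{equation}\label{eq:resolvent}
\|p-z^*\|^2+\|p-a\|^2\le\|a-z^*\|^2 .
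\end{equation}

\subsection{Extragradient with Locally Bounded Noise}

We need a local form of a standard estimate. It holds in any inner product.

\begin{lemma}\label{lem:eg}
Let $F$ be $\mu$-strongly monotone and $\bar R$-Lipschitz, with $\bar R\ge1$ and zero $p$. Suppose that fresh unbiased estimates $\hat F(w)$ have variance at most $v+\|F(w)\|^2/100$ whenever $\|w-p\|\le\varrho$. With $\eta=1/(4\bar R)$, iterate
\[
w^{k+1/2}=w^k-\eta\hat F(w^k),\qquad w^{k+1}=w^k-\eta\hat F(w^{k+1/2}).
\]
If $\|w^0-p\|\le\Delta$, then for every $x>0$,
\[
\PP(\|w^T-p\|>x)\le\frac{16(\Delta^2+vT)}{\varrho^2}+\frac{e^{-\eta\mu T}\Delta^2+vT}{x^2}.
\]
\end{lemma}

\begin{proof}
Make the estimates exact outside the ball of radius $\varrho$ about $p$, so that the variance bound holds everywhere. Write one step as $w,w',w^+$, with errors $e,e'$. Then
\[
\|w^+-p\|^2=\|w-p\|^2-2\eta\ip{F(w')+e'}{w'-p}-\|w-w'\|^2+\|w^+-w'\|^2 .
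\]
Condition on the past and put $u=\E\|w-w'\|^2$. We have $\eta^2\|F(w)\|^2\le u$ and $\eta^2\E\|F(w')\|^2\le\frac{17}8u$. Hence
\[
\E\|w^+-w'\|^2\le\tfrac3{16}u+3\eta^2\E(\|e\|^2+\|e'\|^2)\le\tfrac3{10}u+v .
\]
Also $2\eta\ip{F(w')}{w'-p}\ge\eta\mu\|w-p\|^2-\frac12\|w-w'\|^2$. Therefore
\begin{equation}\label{eq:egstep}
\E\|w^+-p\|^2+u/5\le(1-\eta\mu)\|w-p\|^2+v .
\end{equation}
Iteration and Markov's inequality give the second term of the claim.

By \eqref{eq:egstep}, the sequence $\|w^k-p\|^2+\frac15\sum_{j<k}\|w^j-w^{j+1/2}\|^2+v(T-k)$ is a nonnegative supermartingale. It exceeds $\varrho^2/16$ with probability at most the first term of the claim. If it does not, all queries lie in the ball, and the modified and original runs coincide.
\end{proof}

\subsection{Recursive Anchoring in a Given Metric}

The next lemma adapts the recursive anchoring of \cite{allenzhu,chenluo}. Here the first anchor has a matrix weight, and the variance bound is local.

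\begin{lemma}\label{lem:anchor}
Let $0<\rho\le1$, $P\ge1$ and $0<\gamma\le\rho^6/P$. Suppose that we are given a point $a$ and a symmetric matrix $H$ with $I/200\preceq H\preceq\rho^{-2}I$. Suppose that some $z^\circ$ satisfies $\|a-z^\circ\|_H\le1$ and $\|G(z^\circ)\|_{H^{-1}}\le\gamma$, and that
\begin{equation}\label{eq:localnoise}
\E\|G_\xi(w)\|_{H^{-1}}^2\le C\rho^4+P\|G(w)\|^2\qquad\text{whenever }\|w-a\|_H\le200 .
\end{equation}
Then $C\rho^4\gamma^{-2}\log^5(e/\gamma)$ calls suffice to find $\hat z$ with $\|G(\hat z)\|\le C\gamma/\rho$, with probability at least $0.9$.
\end{lemma}

\begin{proof}
Put $S=\lceil\log_2(1/\gamma)\rceil$, $\theta=1/(100(S+1))$ and $\bar z^0=a$. For $0\le s\le S$ define
\[
F_s(w)=G(w)+\gamma H(w-a)+\gamma\sum_{j=1}^s2^{j-1}(w-\bar z^j),
\]
and let $p_s$ be its zero. Set $H_s=H+(2^s-1)I$ and $r_s^{-2}=1+\rho^2(2^s-1)$. Directly from these definitions,
\[
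\frac{2^s}{200}I\preceq H_s\preceq\frac{I}{\rho^2r_s^2},\qquad H_s^{-1}\preceq r_s^2H^{-1},\qquad 2^sI\preceq H_{s+1}\preceq201H_s,
\]
and $r_s^2\le\min\{1,\,2r_{s+1}^2,\,2^{-s}\rho^{-2}\}$. Stage $s$ will compute a new anchor satisfying
\begin{equation}\label{eq:stage}
\|\bar z^{s+1}-p_s\|_{H_s}\le\theta r_s .
\end{equation}

Suppose first that \eqref{eq:stage} holds. Since $F_{s+1}(p_s)=\gamma2^s(p_s-\bar z^{s+1})$, strong monotonicity gives
\[
\|p_{s+1}-p_s\|_{H_{s+1}}\le\|p_s-\bar z^{s+1}\|_{H_{s+1}}\le21\theta r_{s+1}.
\]
Consequently
\[
\|G(p_{s+1})-G(p_s)\|=\gamma\|H_{s+1}(p_{s+1}-p_s)+2^s(p_s-\bar z^{s+1})\|\le42\theta\gamma/\rho .
\]
Moreover $\|F_0(z^\circ)\|_{H^{-1}}\le2\gamma$, so $\|p_0-a\|_H\le3$ and $\|G(p_0)\|\le3\gamma/\rho$. Thus, if all stages before $s$ succeed,
\begin{equation}\label{eq:drift}
\|p_s-a\|_H\le4,\qquad\|G(p_s)\|\le4\gamma/\rho .
\end{equation}
If every stage succeeds, then $\|\bar z^{S+1}-p_S\|\le C2^{-S}/\rho\le C\gamma/\rho$, and we return $\hat z=\bar z^{S+1}$.

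To carry out stage $s$, apply Lemma \ref{lem:eg} to $H_s^{-1}F_s$ in the $H_s$ inner product, starting at $\bar z^s$. We may take $\mu=\gamma$, $\bar R=201$ and $\varrho=160r_s$, with $\Delta=3$ for $s=0$ and $\Delta=42\theta r_s$ afterwards. By \eqref{eq:drift}, any $w$ with $\|w-p_s\|_{H_s}\le\varrho$ is covered by \eqref{eq:localnoise} and satisfies $\|F_s(w)-G(w)\|\le164\gamma/\rho$. As $P\gamma^2\le\rho^6$, this yields
\[
\E\|G_\xi(w)\|^2_{H_s^{-1}}\le Cr_s^2\rho^4+2P\rho^{-2}\|F_s(w)\|^2_{H_s^{-1}} .
\]
Use $T=\lceil C\gamma^{-1}\log(1/\theta)\rceil$ iterations and batches of size $b=\lceil C\theta^{-3}T\rho^4\rceil\ge200P\rho^{-2}$. Then the variance hypothesis of Lemma \ref{lem:eg} holds, and both $vT$ and $e^{-\eta\mu T}\Delta^2$ are at most $\theta^3r_s^2$. So \eqref{eq:stage} fails with probability at most $0.01+3\theta$ for $s=0$, and at most $3\theta$ for $s\ge1$. These probabilities sum to less than $0.1$. The number of calls is $2(S+1)Tb$.
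\end{proof}

\begin{corollary}\label{cor:euclid}
Let $a$, $r>0$ and $0<\gamma\le1$ be given. Suppose that $\|G_\xi(a)\|_{L^2}\le2r$, and that some $z^\circ$ has $\|a-z^\circ\|\le r$ and $\|G(z^\circ)\|\le\gamma r$. Then $C\gamma^{-2}\log^5(e/\gamma)$ calls give $\|G(\hat z)\|\le C\gamma r$ with probability at least $0.9$. In particular, $\cE\le CL^5/K$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:anchor}, whose proof does not involve $z^*$, to $G_\xi(a+r\,\cdot\,)/r$ with $H=I$ and $\rho=P=1$. For the last claim take $a=0$, $z^\circ=z^*$, $r=1$ and $\gamma^2=CL^5/K$. If this exceeds $1$, return $0$.
\end{proof}

\section{The Moving Anchor Near Interpolation}

\subsection{Exact Interpolation}\label{sec:steiner}

Let $h_Z$ be the support function of a nonempty compact convex set $Z$, and let $X$ be a standard Gaussian vector. The \emph{Steiner point} of $Z$ is $\operatorname{st}(Z)=\E[Xh_Z(X)]=\E\nabla h_Z(X)\in Z$. Starting from $Z_0=\mathbb B$, the \textbf{Steiner anchor algorithm} is
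\begin{align*}
\bar z^k&=\operatorname{st}(Z_k),\\
z^{k+1/2}&=\bar z^k-\tfrac12G_{\xi_{k+1}}(\bar z^k),\\
Z_{k+1}&=Z_k\cap\{z:\ip{G_{\xi_{k+1}}(z^{k+1/2})}{z-z^{k+1/2}}\le0\}.
\end{align*}

\begin{lemma}[\cite{bklls}]\label{lem:steiner}
For nonempty compact convex sets $\mathbb B\supseteq Z_0\supseteq\dots\supseteq Z_T$,
\[
\sum_{k<T}\|\operatorname{st}(Z_k)-\operatorname{st}(Z_{k+1})\|\le\min\big\{2d,\ C\sqrt{d\log(eT)}\big\}.
\]
\end{lemma}

\begin{proof}
The functions $\Delta_k=h_{Z_k}-h_{Z_{k+1}}$ are nonnegative, and $\sum_k\Delta_k(X)\le2\|X\|$. For suitable unit vectors $e_k$, the left side equals $\E\sum_k\ip X{e_k}\Delta_k(X)$, which is at most $2\E[\|X\|\max_k|\ip X{e_k}|]$. Now use Cauchy--Schwarz and $\E\max_k\ip X{e_k}^2\le\min\{d,C\log(eT)\}$.
\end{proof}

\begin{theorem}[Acceleration under Interpolation]\label{thm:steiner}
Assume Condition \ref{cond} with $\sigma=0$. For every $T\ge1$, the Steiner anchor algorithm satisfies
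\[
\sum_{k<T}\E\|G(\bar z^k)\|\le\min\big\{6d,\ C\sqrt{d\log(eT)}\big\}.
\]
Moreover, $\cE\le C\min\{d^2,dL,K\}/K^2$.
\end{theorem}

\begin{proof}
Almost surely each sample is monotone and vanishes at $z^*$, so $z^*\in Z_k$ for all $k$. Let $g$ and $g'$ be the two evaluations in step $k$. Since $\|g'-g\|\le\|g\|/2$, either both vanish or the angle between them is at most $\pi/6$. In the second case, the distance from $\bar z^k$ to the new halfspace is
\[
\frac{\ip{g'}{g}}{2\|g'\|}\ge\frac{\|g\|}3 .
\]
In both cases $\|g\|\le3\|\bar z^{k+1}-\bar z^k\|$. As $\E\|G(\bar z^k)\|\le\E\|g\|$, Lemma \ref{lem:steiner} gives the first claim. Returning a uniformly random one of the first $\lfloor K/2\rfloor$ anchors gives $\cE\le C\min\{d^2,dL\}/K^2$ by Markov's inequality. (For $K=1$, return $0$.)

For the bound $C/K$, instead let $\bar z^{k+1}$ be the projection of $\bar z^k$ onto the new halfspace. Then $\|\bar z^{k+1}-z^*\|^2\le\|\bar z^k-z^*\|^2-\|g\|^2/9$, so $\sum_k\E\|G(\bar z^k)\|^2\le9$.
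\end{proof}

\subsection{Noise at the Solution}\label{sec:gibbs}

We now replace $Z_k$ by a probability measure. Fix integers $2\le J\le M$ and a radius $0<r\le1$ with $Jr^2\ge9/d$. Put
\[
\kappa=\frac1{Jr^2}\le\frac d9,\qquad\alpha=\frac1{\sqrt{32J}},\qquad t=\frac{\alpha J}8 .
\]
In round $k=1,\dots,M$, the \textbf{weighted anchor algorithm} takes $\bar z^k$ to be the mean of the probability measure $\pi_k$ on $\mathbb B$ with density proportional to
\[
\exp\Big(-\frac d2\|z\|^2-\sum_{j<k}\ell_j(z)\Big).
\]
Writing $a=\bar z^k$, it then builds a convex function $\ell_k$ in one of two ways.
\begin{enumerate}
\item \emph{Short probe}, with probability $1-1/J$. For one fresh sample, compute $g=G_\xi(a)$, $w=a-g/2$ and $g'=G_\xi(w)$. Set $\ell_k(z)=\kappa\ip{g'}{z-w}$.
\item \emph{Long probe}, with probability $1/J$. From $w_0=a$, iterate $w_{j+1}=w_j-\alpha g_j$, where $g_j$ is a fresh sample evaluated at $w_j$. Stop at the first index $\tau$ with $\|w_\tau-a\|>r$ or $\tau=J$. Set
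\[
\ell_k(z)=\frac4{r^2}\Big(\sum_{j<\tau}\alpha\ip{g_j}{z-w_j}\Big)_+ .
\]
\end{enumerate}
Call $a$ \emph{good} if $\|G_\xi(a)\|_{L^2}\le r$ and the solution of $p+tG(p)=a$ satisfies $\|p-a\|\le2r$. Short probes detect a failure of the first property, and long probes detect a failure of the second.

\begin{lemma}\label{lem:good}
The expected fraction of the anchors $\bar z^1,\dots,\bar z^M$ that are not good is at most
\[
\frac{CJd\log(eM)}M+\frac{64\sigma}{r^2}.
\]
\end{lemma}

\begin{proof}
We track the increments $\Delta_k=-\log\int e^{-\ell_k}\,d\pi_k$. Until the last step, expectations are conditional on the earlier rounds.

\emph{Short probes.} The measure $\pi_k$ and all its linear tilts are $d$-strongly log-concave. Their covariances are at most $I/d$ by the Brascamp--Lieb inequality \cite{bl}. Hence $\log\int e^{\ip u{z-a}}d\pi_k\le\|u\|^2/(2d)$. Since $\ip{g'}g\ge\|g\|^2/2$ and $\|g'\|\le3\|g\|/2$,
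\begin{equation}\label{eq:short}
\Delta_k\ge\frac\kappa4\|g\|^2-\frac{9\kappa^2}{8d}\|g\|^2\ge\frac\kappa8\|g\|^2 .
\end{equation}

\emph{Long probes.} Here $\Delta_k\ge0$ always. Suppose that $\|G_\xi(a)\|_{L^2}\le r$ but $\varrho:=\|p-a\|>2r$. For $j<\tau$, the conditional second moment of $g_j$ is at most $4r^2$, and
\[
\ip{G(w_j)}{w_j-p}\ge\frac{\ip{a-p}{w_j-p}}t\ge\frac{\varrho^2}{2t}.
\]
It follows that $0\le\E\|w_\tau-p\|^2\le\varrho^2-\alpha\varrho^2\E\tau/t+r^2/8$. Thus $\E\tau\le2t/\alpha=J/4$ and $\PP(\tau=J)\le1/4$. Also, $\alpha^2\sum_{j<\tau}\|g_j\|^2$ has mean at most $r^2/8$, so it exceeds $r^2/2$ with probability at most $1/4$. With probability at least $1/2$, then,
\[
\sum_{j<\tau}\alpha\ip{g_j}{a-w_j}=\frac12\|w_\tau-a\|^2-\frac{\alpha^2}2\sum_{j<\tau}\|g_j\|^2\ge\frac{r^2}4 .
\]
In that event $\ell_k\ge1$ on a halfspace containing the mean of $\pi_k$. This halfspace has mass at least $1/e$ by Gr\"unbaum's inequality for log-concave measures \cite{lv}. So $\Delta_k\ge e^{-1}(1-e^{-1})\ge1/5$.

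Together with \eqref{eq:short}, this shows that $\E\Delta_k\ge1/(16J)$ whenever $a$ is not good.

\emph{The loss at $z^*$.} Monotonicity of a sample gives $\ip{G_\xi(w)}{z^*-w}\le\ip{G_\xi(z^*)}{z^*-w}$. For a short probe, $\E G_\xi(z^*)=0$ then implies
\[
\E\ell_k(z^*)\le\tfrac\kappa2\E\ip{G_\xi(z^*)}g\le\tfrac32\kappa\sigma .
\]
For a long probe, the sum inside $\ell_k(z^*)$ is bounded above by a stopped martingale. Since $\|z^*-w_j\|\le3$, this martingale has $L^2$ norm at most $3\alpha\sqrt J\sigma$. Averaging over the two probes gives $\E\ell_k(z^*)\le4\sigma/(Jr^2)$. Similarly, the expected Lipschitz constant of $\ell_k$ is at most $\frac92\kappa+16\alpha/r^2\le d\sqrt J$.

\emph{Summation.} The set $z^*+M^{-2}(\mathbb B-z^*)\subseteq\mathbb B$ has $\pi_1$-mass at least $e^{-d/2}M^{-2d}$. Restricting the integral to it,
\[
\sum_k\Delta_k=-\log\int e^{-\sum_k\ell_k}d\pi_1\le\frac d2+2d\log M+\sum_k\ell_k(z^*)+\frac2{M^2}\sum_k\operatorname{Lip}(\ell_k).
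\]
The expectation of the right side is at most $Cd\log(eM)+4M\sigma/(Jr^2)$. Multiply by $16J/M$.
\end{proof}

\begin{theorem}[Acceleration Near Interpolation]\label{thm:gibbs}
Under Condition \ref{cond}, for all $K\ge1$,
\[
\cE\le\frac{CL^6}K\min\Big\{1,\ \frac dK+d\sigma\Big\}.
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:euclid}, only the second entry of the minimum needs proof. Take
\[
M=\lfloor K/60\rfloor,\qquad J=\lfloor cK/(dL)\rfloor,\qquad r^2=1280\sigma+9/(Jd).
\]
If $J$ is below a large absolute constant, or if $r>1$, the claim follows from $\cE\le CL^5/K$.

Otherwise, for small enough $c$, Lemma \ref{lem:good} shows that a uniformly random anchor $a$ is good with probability at least $0.9$. The $M$ rounds use at most $3M$ calls in expectation. We abort if they need more than $K/2$, which has probability at most $0.1$.

At a good anchor, $\|G(p)\|\le2r/t$. Apply Corollary \ref{cor:euclid} with $z^\circ=p$, radius $2r$ and $\gamma^2=\max\{t^{-2},CL^5/K\}\le1$. This uses at most $K/2$ further calls. With overall probability at least $0.7$,
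\[
\|G(\hat z)\|^2\le C\gamma^2r^2\le C\,\frac{dL^5}K\Big(\sigma+\frac LK\Big).\qedhere
\]
\end{proof}

\section{The Moving Anchor with a Learned Metric}\label{sec:metric}

For large $K$, the term $d\sigma$ in Theorem \ref{thm:gibbs} can be reduced to $\sigma+d\sigma^2$. Consider
\[
s_\xi(z,w):=\ip{G_\xi(z)-G_\xi(w)}{z-w}\ge0 .
\]
Between two approximate zeros of $G$, its mean is small. Since it is nonnegative, it must be small for most samples. We show that this forces the samples to be nearly affine and skew-symmetric on the approximate zeros. That structure can be learned at a cost independent of $K$, and it supplies a metric for Lemma \ref{lem:anchor}.

\begin{lemma}\label{lem:affine}
Let finitely many points $p_i$ satisfy $\E s_\xi(p_i,p_j)\le\nu$ for all $i,j$. If $\sum_i\lambda_i=0$, then
\[
\Big\|\sum_i\lambda_iG_\xi(p_i)\Big\|_{L^2}\le\Big\|\sum_i\lambda_ip_i\Big\|+\|\lambda\|_1\sqrt{2\nu}.
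\]
\end{lemma}

\begin{proof}
For probability weights $a_i$, put $\bar p=\sum a_ip_i$, $\bar g=\sum a_iG_\xi(p_i)$ and $\bar s=\frac12\sum a_ia_js_\xi(p_i,p_j)$. For every $w$,
\[
0\le\sum_ia_is_\xi(p_i,w)=\bar s+\ip{\bar g-G_\xi(w)}{\bar p-w}.
\]
Take $w=\bar p+\frac12(\bar g-G_\xi(\bar p))$. Lipschitz continuity gives $\|\bar g-G_\xi(\bar p)\|^2\le4\bar s$, whose mean is at most $2\nu$. Apply this to the normalized positive and negative parts of $\lambda$, and use Lipschitz continuity between their two barycenters.
\end{proof}

For the rest of this section assume $\sigma>0$. With $c$ sufficiently small, set
\[
\omega=c\sigma/d^2,\qquad\delta=\omega^{14},\qquad\mathcal Z=\{w:\|w\|\le3000,\ \|G(w)\|\le\delta\}.
\]

\begin{lemma}[An Affine Model of the Samples]\label{lem:model}
With $\omega^{-C}$ calls and probability at least $0.95$, one can find a point $v_0$ with $\|v_0-z^*\|\le2$, an orthogonal projection $\Pi$, and a rule that computes a matrix $A_\xi=A_\xi\Pi$ from at most $2/\omega$ evaluations of any new sample. They satisfy $\|A_\xi\|\le C\omega^{-3}$ and, with $Y_\xi(w)=G_\xi(v_0)+A_\xi(w-v_0)$,
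\begin{align}
\|(I-\Pi)(w-v_0)\|\le\sigma,\qquad\|G_\xi(w)-Y_\xi(w)\|_{L^2}&\le\sigma&&(w\in\mathcal Z),\label{eq:m1}\\
\|A_\xi u\|_{L^2}&\le2\|u\|&&(u\in\RR^d),\label{eq:m2}\\
\|\ip{A_\xi u}{\Pi u'}+\ip{A_\xi u'}{\Pi u}\|_{L^2}&\le\sigma\|u\|\|u'\|&&(u,u'\in\RR^d).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: finding extreme approximate zeros.} Let $\Lambda=3001^2/\omega$. For $\|e\|\le1$, let $p$ solve $G(p)+\delta(p-\Lambda e)=0$. By \eqref{eq:resolvent}, $\|p\|\le C/\omega$ and $\|G(p)\|\le C\delta/\omega$. For $w\in\mathcal Z$, monotonicity gives $0\le\ip{\Lambda e-p}{p-w}+\|p-w\|$, and so
\[
\Lambda\ip e{p-w}\ge\|p-w\|^2-3001\|p-w\|\ge-3001^2/4 .
\]
Apply Lemma \ref{lem:eg} with $\varrho=1/\delta$, and with iteration count and batch size polynomial in $1/\delta$. With probability at least $1-\delta$, it returns a point $v(e)$ within $\delta$ of $p$. Then
\begin{equation}\label{eq:extreme}
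\|v(e)\|\le C/\omega,\qquad\|G(v(e))\|\le C\delta/\omega,\qquad\ip e{v(e)}\ge\max_{w\in\mathcal Z}\ip ew-\omega .
\end{equation}

\emph{Step 2: spanning the approximate zeros.} Put $v_0=v(0)$, so that $\|v_0-z^*\|\le2$ by \eqref{eq:resolvent}. Maintain a matrix $V$ with columns $v_1-v_0,\dots,v_k-v_0$, initially with $k=0$. Choose an orthonormal eigenbasis of $VV^\top$. Let $e$ run over the basis vectors with eigenvalue below $\omega^2$ and their negatives. If $\ip e{v(e)-v_0}>2\omega$, append $v(e)$ and start over. If there is no such $e$, stop.

Each new column at least doubles $\det(I+\omega^{-2}VV^\top)$, and this determinant is at most $(1+Ck\omega^{-4})^d$. Since $d\le\sqrt{c/\omega}$, the process stops with $k\le1/\omega$; we abort if it does not. It invokes Step 1 at most $Cd/\omega$ times, so all invocations succeed with probability at least $0.95$.

Let $V^+$ be the pseudoinverse of $V$ after singular values below $\omega$ are set to zero. Define $\Pi=VV^+$ and $A_\xi=B_\xi V^+$, where $B_\xi$ has columns $G_\xi(v_i)-G_\xi(v_0)$. Then $\|A_\xi\|\le C\omega^{-5/2}$ and $\|V^+u\|_1\le\omega^{-3/2}\|u\|$. The stopping rule and \eqref{eq:extreme} give
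\begin{equation}\label{eq:thin}
\|(I-\Pi)(w-v_0)\|\le3\omega\sqrt d\le\sigma/2\qquad(w\in\mathcal Z).
\end{equation}

\emph{Step 3: the estimates.} Between any two points of $\mathcal Z\cup\{v_0,\dots,v_k\}$ we have $\E s_\xi\le C\delta/\omega^2=C\omega^{12}$. Both $A_\xi u$ and $G_\xi(w)-Y_\xi(w)$ are combinations of values of $G_\xi$ at such points, with coefficients summing to zero. The same combinations of the points themselves are $\Pi u$ and $(I-\Pi)(w-v_0)$. Lemma \ref{lem:affine} and \eqref{eq:thin} give
\[
\|A_\xi u\|_{L^2}\le(1+C\omega^{9/2})\|u\|,\qquad\|G_\xi(w)-Y_\xi(w)\|_{L^2}\le\sigma/2+C\omega^{9/2}.
\]
This proves \eqref{eq:m1} and \eqref{eq:m2}. Finally,
\[
(V^\top B_\xi+B_\xi^\top V)_{ij}=s_\xi(v_i,v_0)+s_\xi(v_j,v_0)-s_\xi(v_i,v_j).
\]
Each $s_\xi$ here lies in $[0,C\omega^{-2}]$ and has mean at most $C\omega^{12}$, so its $L^2$ norm is at most $C\omega^5$. Pairing this matrix with $V^+u$ and $V^+u'$ bounds the left side of \eqref{eq:m3} by $C\omega^2\|u\|\|u'\|$.
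\end{proof}

\begin{lemma}[The Metric]\label{lem:metric}
Suppose that $\rho^2:=\sigma+d\sigma^2\le1$. With $\omega^{-C}$ calls and probability at least $0.9$, one can find $a$ and $H$ such that $I/200\preceq H\preceq\rho^{-2}I$, $\|a-z^*\|_H\le1$, and \eqref{eq:localnoise} holds with $P=C\delta^{-2}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:model}. Estimate $\E A_\xi^\top A_\xi$ and $\E A_\xi^\top G_\xi(v_0)$ by their averages $\hat Q$ and $\hat q$ over $\omega^{-C}$ fresh samples. By Chebyshev's inequality, both errors have norm at most $\sigma^2$ with probability at least $0.95$. Note that $\hat Q=\Pi\hat Q\Pi\succeq0$. Let $\hat u$ minimize $\ip u{\hat Qu}+2\ip{\hat q}u$ subject to $u=\Pi u$ and $\|u\|\le2$. Define
\[
a=v_0+\hat u,\qquad W=\Pi(I+\hat Q/\sigma^2)^{-1}\Pi,\qquad H=\tfrac1{100}(\rho^2I+W)^{-1}.
\]
The bounds on $H$ follow from $0\preceq W\preceq I$.

\emph{The distance to $z^*$.} Up to an additive constant, the objective differs from $\E\|Y_\xi(v_0+u)\|^2$ by at most $8\sigma^2$ on the feasible set. The vector $\Pi(z^*-v_0)$ is feasible, and $\|Y_\xi(z^*)\|_{L^2}\le2\sigma$ by \eqref{eq:m1}. Hence $\|Y_\xi(a)\|_{L^2}\le5\sigma$. For $h=\Pi(z^*-a)$ we get $\|h\|\le4$ and $\|A_\xi h\|_{L^2}\le7\sigma$, so $\ip h{\hat Qh}\le65\sigma^2$. Using \eqref{eq:m1} once more,
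\[
100\|z^*-a\|_H^2\le\ip h{(I+\hat Q/\sigma^2)h}+\sigma^2/\rho^2\le82 .
\]

\emph{The variance.} Let $\|w-a\|_H\le200$, so that $\|w\|\le3000$. If $\|G(w)\|>\delta$, then \eqref{eq:localnoise} holds because its left side is at most $C$. So suppose that $w\in\mathcal Z$. Split $w-a=u+u'$, where
\[
u=\rho^2(\rho^2I+W)^{-1}(w-a),\qquad u'=W(\rho^2I+W)^{-1}(w-a).
\]
Then
\[
\|u\|^2/\rho^2+\ip{u'}{(I+\hat Q/\sigma^2)u'}=100\|w-a\|_H^2\le C .
\]
Thus $\|u\|\le C\rho$ and $\|A_\xi u'\|_{L^2}\le C\sigma$. In the decomposition
\[
G_\xi(w)=\big(G_\xi(w)-Y_\xi(w)\big)+Y_\xi(a)+A_\xi u'+A_\xi u,
\]
the first three terms therefore contribute at most $C\sigma^2\le C\rho^4$ to the left side of \eqref{eq:localnoise}.

For the last term, let $e_i$ be an orthonormal eigenbasis of $\hat Q$ on the range of $\Pi$, with eigenvalues $\lambda_i$. The skew-symmetry \eqref{eq:m3} lets us move $A_\xi$ from $u$ to $e_i$:
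\[
\|\ip{A_\xi u}{e_i}\|_{L^2}\le(\|A_\xi e_i\|_{L^2}+\sigma)\|u\|\le2\sqrt{\lambda_i+\sigma^2}\,\|u\| .
\]
With \eqref{eq:m2}, this gives
\[
\tfrac1{100}\E\|A_\xi u\|^2_{H^{-1}}=\rho^2\E\|A_\xi u\|^2+\sum_i\frac{\E\ip{A_\xi u}{e_i}^2}{1+\lambda_i/\sigma^2}\le4(\rho^2+d\sigma^2)\|u\|^2\le C\rho^4 .\qedhere
\]
\end{proof}

\begin{theorem}[The Effective Variance]\label{thm:metric}
Assume Condition \ref{cond} with $\sigma>0$. If $K\ge(2d/\sigma)^C$, then
\[
\cE\le\frac{CL^5}K\min\{1,\ \sigma+d\sigma^2\}.
\]
\end{theorem}

\begin{proof}
If $\sigma+d\sigma^2>1$, use Corollary \ref{cor:euclid}. Otherwise apply Lemma \ref{lem:metric}, and then Lemma \ref{lem:anchor} with $z^\circ=z^*$ and $\gamma=C\rho^2\sqrt{L^5/K}$. The assumption on $K$ ensures that $\gamma\le\rho^6/P$, that $\log(e/\gamma)\le CL$, and that each part uses at most $K/2$ calls. With probability at least $0.8$, the output has $\|G(\hat z)\|^2\le C\gamma^2/\rho^2\le CL^5\rho^2/K$.
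\end{proof}

\section{Lower Bounds}

We draw an instance at random and show that every algorithm succeeds with average probability below $2/3$. An algorithm with $K$ calls meets at most $K$ samples, which we may take to be $\xi_1,\dots,\xi_K$. The instances below are $C$-Lipschitz, and dividing them by $C$ changes only the constants. Unused coordinates are added as variables on which $f_\xi$ does not depend.

We use one consequence of Pinsker's inequality. For $0\le\beta\le1/2$, the laws of $k$ independent signs with means $\beta$ and $-\beta$ are at total variation distance at most $\beta\sqrt{2k}$.

\subsection{The Terms That Grow with the Dimension}

\begin{lemma}\label{lem:lower1}
For $d\ge2$, we have $\cE\ge c\min\{1,\ d/K+d\sigma^2\}/K$.
\end{lemma}

\begin{proof}
Let $n=\min\{d-1,K\}$, and let $\tau$ be uniform on $\{\pm1\}^n$. For $x\in\RR^n$ and $y\in\RR$, put
\[
f_\xi(x,y)=h(x)+y(\ip vx-b),\qquad h(x)=\tfrac12(\|x\|-1)_+^2 .
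\]
Here $\xi=(v,b)$ has one of the two laws below. In both, $i$ is uniform on $\{1,\dots,n\}$ and $e_i$ is a coordinate vector.
\begin{enumerate}
\item[(a)] With probability $q=n/(40K)$, take $(v,b)=(\tau_ie_i,1/\sqrt n)$. Otherwise take $(0,0)$.
\item[(b)] Let $\lambda=\min\{1,\sigma\sqrt n\}$, $\beta=\sqrt{n/K}/60$ and $q=\lambda\beta$. Take $(v,b)=(\lambda se_i,q/\sqrt n)$, where $s$ is a sign with mean $\beta\tau_i$. This law is used when $\sigma>0$.
\end{enumerate}
The samples are convex-concave and $2$-smooth. Under either law the mean operator is
\[
G^\tau(x,y)=\Big(\nabla h(x)+\frac{qy}n\tau,\ \frac qn\big(\sqrt n-\ip\tau x\big)\Big),
\]
which vanishes at $z^*=(\tau/\sqrt n,0)$. The variance at $z^*$ is $0$ in (a), and at most $\lambda^2/n\le\sigma^2$ in (b).

We give the algorithm all $K$ samples, a set $U\subseteq\{1,\dots,n\}$, and the signs $\tau_i$ for $i\notin U$. The set is chosen so that, given this information, the signs on $U$ remain uniform. In (a), let $U$ consist of the coordinates that occur in no nonzero sample.

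In (b), condition on the sampled coordinates, and let coordinate $i$ occur $k_i$ times. The two possible laws of its observed signs can be written as $(1-t_i)P_0+t_iP_\pm$, with $t_i\le\beta\sqrt{2k_i}$. Generate the signs from this mixture, and put $i\in U$ if the common part $P_0$ is selected. Note that $\sum_it_i\le\beta\sqrt{2nK}$.

In both cases $\E(n-|U|)\le n/40$, so $|U|\ge3n/4$ with probability at least $0.9$. On this event, let $\tau'$ be $\tau$ with the signs on $U$ reversed, and put $\varepsilon=q/(6\sqrt n)$. Suppose that both $G^\tau(x,y)$ and $G^{\tau'}(x,y)$ have norm at most $\varepsilon$. Subtracting their first components gives $q|y|/\sqrt n\le2\varepsilon$. Hence $\|\nabla h(x)\|\le3\varepsilon\le1/2$ and $\|x\|\le3/2$. The average of their second components is then
\[
\frac qn\Big(\sqrt n-\sum_{i\notin U}\tau_ix_i\Big)\ge\frac q{4\sqrt n}>\varepsilon,
\]
a contradiction.

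As $\tau$ and $\tau'$ are equally likely, the residual exceeds $\varepsilon$ with probability at least $0.45$. Finally, $\varepsilon^2=cn/K^2$ in (a) and $\varepsilon^2=c\min\{1,n\sigma^2\}/K$ in (b). The larger of the two gives the claim.
\end{proof}

\subsection{The Term That Is Linear in the Noise}

In the next instance, an algorithm can succeed in two ways. It can learn the sign of a weak bilinear coupling, or it can find a small region where that sign does not matter. The noise at the solution hides the slope that leads to this region.

\begin{lemma}\label{lem:lower2}
For $d\ge7+\log K$, we have $\cE\ge c\sigma/K$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$, and let $n=\lceil5+\log K\rceil\le d-2$. Draw $x^*$ uniformly from the unit ball of $\RR^n$, and independently draw a uniform sign $\iota$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/16,\infty)$. Set $\phi(x)=\chi(\|x-x^*\|^2)$. The Hessian of $(x,t)\mapsto\phi(x)\sin t$ has norm at most an absolute constant $A\ge1$.

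Put $\mu=1/(15\sqrt K)$ and $r^2=\sigma/A$. With minimizing variables $(x,u)\in\RR^n\times\RR$ and maximizing variable $y\in\RR$, define
\[
f_\xi(x,u,y)=\mu r^2\Big[\phi(x)\sin\frac ur+\frac A2\Big(\|x\|^2+\frac{u^2}{r^2}\Big)\Big]+suy-\ip\zeta x .
\]
Here $s$ is a sign with mean $\iota\mu$. The coordinates $\zeta_i=\pm\sigma/\sqrt n$ have means $\mu\sigma x_i^*$, which is possible because $\mu\sqrt n\le1$. Given the instance, these variables are independent.

The bracket is convex, so each $f_\xi$ is convex-concave, and it is $(2A+1)$-smooth. At $z^*=(x^*,0,0)$ we have $G_\xi(z^*)=(\E\zeta-\zeta,0,0)$. This has mean zero and second moment at most $\sigma^2$.

Consider a \emph{modified run}, in which the oracle uses $\phi\equiv1$. Let $\mathcal A$ be the event that, in this run, the $x$-part of some query or of the output lies within $1/4$ of $x^*$. Outside $\mathcal A$, the true and modified runs have the same output and the same residual.

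If $\zeta$ had mean zero, the modified run would be independent of $x^*$, and $\mathcal A$ would have probability at most $(K+1)4^{-n}$. The likelihood ratio of the actual samples to these centered samples has second moment
\[
\E\prod_{i=1}^n\big(1+n\mu^2(x_i^*)^2\big)^K\le e^{n/225}.
\]
By Cauchy--Schwarz, $\PP(\mathcal A)\le\sqrt{(K+1)3^{-n}}\le0.1$.

When $\phi\equiv1$, the last two components of the mean operator are
\[
\mu r\cos(u/r)+A\mu u+\iota\mu y\qquad\text{and}\qquad-\iota\mu u .
\]
Let $\varepsilon=\mu r/(4A)$. No pair $(u,y)$ makes both components at most $\varepsilon$ in absolute value for both signs $\iota$. Indeed, the second forces $|u|\le r/(4A)$, and then the average of the first over $\iota$ is at least $\mu r(\cos\frac14-\frac14)>\varepsilon$.

The modified run depends on $\iota$ only through $K$ signs, whose two laws are at total variation distance at most $\mu\sqrt{2K}<0.1$. It therefore reaches residual $\varepsilon$ with probability at most $0.55$. The true run does so with probability at most $0.65<2/3$, and $\varepsilon^2=c\sigma/K$.
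\end{proof}

\begin{theorem}[Minimax Rates]\label{thm:lower}
Assume Condition \ref{cond}, and let $\Phi$ be as in \eqref{eq:Phi}. If $d\ge7+\log K$, then
\[
c\Phi\le\cE\le CdL^6\Phi .
\]
The factor $d$ can be removed if $\sigma\le1/K$ or $K\ge(2d/\sigma)^C$. For every $d\ge2$, the lower bound holds with the term $\sigma RD$ deleted from \eqref{eq:Phi}. The lower bounds hold for saddle operators of convex-concave samples.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:lower1} and \ref{lem:lower2} with Theorems \ref{thm:gibbs} and \ref{thm:metric}.
\end{proof}

\subsection{Discussion}

Our hypotheses do not contain those of \cite{acs25}. We drop the growth and decay conditions, but we require monotone samples and we reuse samples.

Monotonicity of the samples cannot simply be omitted from Theorem \ref{thm:steiner}. In Lemma \ref{lem:lower2}, take $\sigma=1$ and add $(1-\phi(x))(\zeta-\E\zeta)$ to the $x$-component of $G_\xi$. The mean is unchanged, and so are the samples wherever $\phi=1$. Every sample is now $C$-Lipschitz and vanishes at $z^*$, yet the same proof gives a squared residual of at least $c/K$. So with only a monotone mean, interpolation gives no acceleration even in dimension $O(\log K)$.

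\section{Conclusion}

For monotone Lipschitz samples, a variance bound at one point can replace assumptions on the noise along the trajectory. Under interpolation, a moving anchor attains the rate $O(1/K^2)$ in every fixed dimension, while no method improves on order $1/K$ when $d\ge K$. With noise at the solution and $(2dRD/\sigma)^C\le K\le e^{d-7}$, the optimal coefficient of $1/K$ is $\min\{R^2D^2,\sigma RD+d\sigma^2\}$ up to logarithms.

Three questions remain open. We conjecture that $\Phi$ is also attainable up to logarithms in the intermediate range, where our upper bound loses a factor of at most $d$. We have not determined the dependence on $\sigma$ in dimensions below $\log K$. Finally, it would be useful to obtain these rates with anchor updates as inexpensive as those of \cite{acs25}.

\end{document}
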